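\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hmarginratio=1:1,top=23mm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\off}{off}

\begin{document}
\title{A multivariate bisection method for nonlinear systems of equations:
optimal complexity in terms of the off-diagonal part}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Multivariate spectral methods give every unknown its own steplength, in the hope that the work will depend on the coupling between the equations and not on the diagonal of the Jacobian. We prove that this can be achieved. Let $L$ measure the part of the secant equation that a nonnegative diagonal matrix cannot fit. For a smooth monotone system, $L$ is the norm of the off-diagonal part of the Jacobian, within a factor of four. A randomized derivative-free method with $O(n)$ storage attains the optimal bounds for strongly monotone, monotone and nonconvex gradient systems with $L$ in place of the Lipschitz constant. The diagonal may be unbounded or discontinuous, and it costs only an additive logarithm. An accelerated variant minimizes the sum of an $L$-smooth convex function and an unknown $M$-Lipschitz separable convex function, using only subgradients of the sum. From initial distance $R$ it needs $O(\sqrt{LR^2/\eps}+\log(MR/\eps))$ evaluations. This is the rate of FISTA, obtained without a proximal operator or a splitting. We prove matching lower bounds.
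\end{abstract}
\textbf{Keywords}: Nonlinear equations, derivative-free methods, multivariate spectral method, bisection, global convergence, evaluation complexity\\[1ex]
\textbf{Mathematics Subject Classification}: 65H10, 65Y20, 90C06, 90C25, 90C56.

\section{Introduction}
This paper concerns the system
\begin{equation}\label{sys}
F(x)=0,
\end{equation}
where $F:\R^n\to\R^n$ is available only through its values and $n$ is too large for a matrix to be stored. Spectral residual methods \cite{lacruz} treat \eqref{sys} by moving along $F(x_k)$ with a scalar steplength. The multivariate spectral method of Han, Yu and Guan \cite{han} uses one quotient $y^i/s^i$ for each coordinate, where
\[
s=x-x',\qquad y=F(x)-F(x')
\]
are formed from two successive iterates. It was extended to monotone equations in \cite{yu}. Mohammad \cite{mohammad} added a conjugate gradient momentum term and applied the resulting method to general systems.

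The purpose of these quotients is to remove the diagonal of the Jacobian from the cost of the iteration. The experiments in \cite{mohammad}, where six of the ten problems are separable, show how much can be gained. The theorem proved there gives no rate, and it allows the residual to stay away from zero. It is therefore natural to ask whether any matrix-free method can make the diagonal free.

We make the question precise as follows. Where $s^iy^i<0$, the quotient is negative and is discarded by the safeguard in \cite{mohammad}. We call the least $L\ge0$ with
\begin{equation}\label{defect}
\sum_{i:\ s^iy^i<0}(y^i)^2\le L^2\|s\|^2\qquad\text{for all }x,x'\in\R^n
\end{equation}
the \emph{secant defect} of $F$. It is at most the Lipschitz constant $\mathcal L$ of $F$, and it does not increase when a nondecreasing separable map is added to $F$. For instance, $Ax+\sinh x-c$ and $Ax+K\operatorname{sign}x-c$ with $K\ge0$ have defect at most $\|A\|$.

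In the classical dimension-free bounds for methods that only evaluate $F$, the diagonal enters polynomially \cite{nesterovscrimali,yoon,lan}. Splitting methods avoid this dependence \cite{tseng,beck,nesterov}, but they must be given a decomposition of $F$ and the proximal operator of its stiff part. Cutting plane methods depend logarithmically on the stiffness at the price of a factor $n$ \cite{nemirovsky}; see \cite{dong} for sums whose terms have separate oracles. Recent adaptive methods \cite{kunstner,jambulapati} compete with the best \emph{fixed} diagonal preconditioner, which cannot remove a diagonal that varies with $x$.

We show that $\mathcal L$ can be replaced by $L$, with no factor depending on $n$ and no extra logarithmic factor. Table~\ref{tab} lists the results. All five are of optimal order in large dimension.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
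Problem & Classical bound & This paper & Corollary\\
\midrule
$F$ $\mu$-strongly monotone & $(\mathcal L/\mu)\log(R/\eps)$ & $(1+L/\mu)\log(R/\eps)$ & \ref{cor1}(i)\\
$F$ monotone & $\mathcal LR/\eps$ & $LR/\eps$ & \ref{cor1}(ii)\\
$F\in\partial f$, $f$ nonconvex & $\mathcal L\Delta/\eps^2$ & $L\Delta/\eps^2$ & \ref{cor1}(iii)\\
$F\in\partial(g+h)$, convex & $\sqrt{LR^2/\eps}+M^2R^2/\eps^2$ & $\sqrt{LR^2/\eps}+\log(MR/\eps)$ & \ref{cor2}(i)\\
the same, strongly convex & $\sqrt{\mathcal L/\mu}\,\log(R/\eps)$ & $\sqrt{1+L/\mu}\,\log(R/\eps)$ & \ref{cor2}(ii)\\
\bottomrule
\end{tabular}
\caption{Evaluations of $F$, with initial distance $R$ and initial gap $\Delta$. In the last two rows $\nabla g$ is $L$-Lipschitz and $h$ is separable. Outside the fourth row, an additive logarithm of the initial residual is omitted.}\label{tab}
\end{table}

Several ingredients are known. Treating all coordinates at once by one-dimensional rules goes back to the nonlinear Jacobi process \cite{ortega}, and rules based on signs and bisection appear in \cite{rprop,anastasiadis}. Our outer iterations are the proximal point method \cite{rockafellar} and its accelerated form \cite{guler}. Random truncation as a way of removing bias comes from simulation \cite{rhee}; it was applied to proximal points in \cite{asi,recapp}. What is new, as far as we know, is the use of \eqref{defect}, a bracket whose computable size contracts under \eqref{defect} alone (Lemma~\ref{lmsweep}), and a rule that carries this bracket through a momentum step at a cost which the acceleration can absorb (Lemma~\ref{lmmove}).

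Section 2 describes the method and Section 3 analyses it. Section 4 proves the lower bounds, and Section 5 concludes. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. Superscripts denote components. Inequalities, absolute values and minima of vectors are componentwise, and $v_\pm=\max\{\pm v,0\}$. All constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

\section{Algorithm}
Fix $\lambda>0$. For a \emph{centre} $z\in\R^n$ put
\[
H_z(x)=x-z+\lambda^{-1}F(x).
\]
A \emph{bracket} is a pair $(a,b)$ with $a^i<b^i$ for all $i$. Ordinary bisection would maintain $H_z(a)\le0\le H_z(b)$. The coupling destroys these inequalities, so we allow them to fail and include the failure in the \emph{size}
\begin{equation}\label{size}
\Phi_z(a,b)=\|b-a\|+\|H_z(a)_+\|+\|H_z(b)_-\|.
\end{equation}
A change of centre translates $H_z$, and hence
\begin{equation}\label{shift}
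\Phi_{z'}(a,b)\le\Phi_z(a,b)+2\|z-z'\|.
\end{equation}

A \emph{sweep} first repairs the bracket by a residual step in the violated coordinates:
\[
\bar a=a-H_z(a)_+,\qquad \bar b=b+H_z(b)_-,\qquad w=\bar b-\bar a,\qquad c=\tfrac12(\bar a+\bar b).
\]
It then keeps a slightly enlarged half of every interval:
\begin{equation}\label{sweep}
(\tilde a^i,\tilde b^i)=
\begin{cases}
(c^i-w^i/32,\ \bar b^i+w^i/32), & \text{if }H_z^i(c)\le0,\\
(\bar a^i-w^i/32,\ c^i+w^i/32), & \text{if }H_z^i(c)>0.
\end{cases}
\end{equation}

The \emph{transport} of $(a,b)$ to a new centre $z$ is the bracket $(\tilde a,\tilde b)$ given by
\begin{equation}\label{move}
\begin{aligned}
\tilde a&=z-\omega-(b-a), &\qquad \omega&=\min\{\lambda^{-1}F(z)_+,\ (z-a)_+\},\\
\tilde b&=z+\omega'+(b-a), & \omega'&=\min\{\lambda^{-1}F(z)_-,\ (b-z)_+\}.
\end{aligned}
\end{equation}
Here $\omega$ and $\omega'$ are diagonally scaled residual steps from $z$, cut off at the old endpoints.

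\bigskip\hrule\smallskip
\noindent\textbf{Algorithm 1:} Multivariate bisection (\texttt{mvb}) and its accelerated variant (\texttt{amvb})
\smallskip\hrule
\begin{description}\itemsep1pt
\item[Input:] $x_0\in\R^n$, $\lambda>0$, $\rho>0$.
\item[Step 1:] Set $z_1=x_0$, $a^i=x_0^i-\rho/(2\sqrt n)$ and $b^i=x_0^i+\rho/(2\sqrt n)$. Sweep with centre $z_1$ until $\Phi_{z_1}(a,b)\le\rho$. Set $k=1$.
\item[Step 2:] Draw an independent integer $J\ge0$ with $\Pr(J\ge j)=(3/4)^j$. Apply $37+J$ sweeps with centre $z_k$. Let $c_j$ be the midpoint of the bracket after $37+j$ of them.
\item[Step 3:] Set $x_k=c_0+\sum_{j=1}^J(4/3)^j(c_j-c_{j-1})$.
\item[Step 4:] (\texttt{mvb}) Set $z_{k+1}=x_k$ and keep the bracket.\\
(\texttt{amvb}) Set $z_{k+1}=x_k+\beta_k(x_k-x_{k-1})$ with $\beta_k=\frac{k-1}{k+2}$, and transport the bracket to $z_{k+1}$.
\item[Step 5:] Increase $k$ by one and return to Step 2.
\end{description}
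\hrule\bigskip

\begin{remark}\label{rmkcost}
The values $F(a)$ and $F(b)$ are stored with the bracket, so a sweep or a transport costs three evaluations. Since $\E J=3$, an iteration costs at most $123$ evaluations on average. The storage and the arithmetic per evaluation are $O(n)$. The constants are chosen to keep the proofs short.
\end{remark}

\section{Convergence Analysis}
The first assumption holds throughout this section. The second is used only for \texttt{amvb}.

\begin{assumption}\label{ass1}
$F$ satisfies \eqref{defect}, and $\lambda\ge16L$.
\end{assumption}

\begin{assumption}\label{ass2}
$F(x)\in\partial f(x)$ for all $x$, where $f=g+h$ has a minimizer $x^*$. The function $g$ is convex with $L$-Lipschitz gradient, and $h(x)=\sum_ih_i(x^i)$ with convex $h_i:\R\to\R$.
\end{assumption}

The algorithm knows neither $g$ nor $h$, and the choice of subgradient is arbitrary. Part (i) of the next lemma shows that Assumption~\ref{ass2} implies \eqref{defect}. We write $\off A$ for the matrix $A$ with its diagonal set to zero.

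\begin{lemma}\label{lmclass}
\emph{(i)} Let $F=G+\phi$, where $G$ is $L$-Lipschitz and $(\phi^i(x)-\phi^i(x'))s^i\ge0$ for all $x,x',i$. Then \eqref{defect} holds.

\emph{(ii)} Let $F$ be continuously differentiable, and let the diagonal of $F'$ be nonnegative. Then its secant defect $L$ satisfies $L\le\sup_x\|\off F'(x)\|\le4L$.
\end{lemma}
\begin{proof}
If $s^iy^i<0$, then $|y^i|\le|G^i(x)-G^i(x')|$, which proves (i). For (ii), write $y=As$ with $A$ the mean of $F'$ over the segment. If $s^iy^i<0$, then $|y^i|\le|((\off A)s)^i|$. This gives the first inequality.

Now let $A=F'(x)$, let $P$ be a coordinate projection, and let $Ps=0$. Apply \eqref{defect} to the points $x+\theta(s-tPAs)$ and $x$. Letting $\theta\downarrow0$ and then $t\downarrow0$ gives $\|PAs\|\le L\|s\|$. Thus $\|PA(I-P)\|\le L$. The mean of $PA(I-P)$ over all $2^n$ coordinate projections is $\frac14\off A$.
\end{proof}

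\begin{remark}
Condition \eqref{defect} is weaker than the existence of a good splitting. For $K>0$, the map
\[
(p,q)\mapsto\bigl((1+K)p+\sin(Kp)\sin q,\ q\bigr)
\]
is $\frac12$-strongly monotone and has defect at most $1$. At $p=0$ the first diagonal entry of its Jacobian varies over $[1,1+2K]$. Subtracting any separable map therefore leaves a Lipschitz constant of at least $K$.
\end{remark}

We do not assume that $F$ is continuous, so solutions have to be understood as follows. By \eqref{defect}, $\langle s,y\rangle\ge-L\|s\|^2$. Hence $F$ has a set-valued extension $\hat F$ for which $\hat F+LI$ is maximal monotone, and a \emph{solution} is a point with $0\in\hat F(x)$. If $F$ is continuous, then $\hat F=F$. If $F-\mu I$ is monotone with $\mu\ge0$, we take $\hat F-\mu I$ maximal monotone. If $F$ is a selection of $\partial f$ with $f+\frac L2\|\cdot\|^2$ convex, we take $\hat F=\partial f$.

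Minty's theorem \cite{minty} states that $T+\theta I$ is onto for every maximal monotone $T$ and every $\theta>0$. So for each $z$ there is a unique \emph{proximal point} $p(z)$ with
\[
\lambda(z-p(z))\in\hat F(p(z)).
\]
We put $\res(z)=\lambda\|z-p(z)\|$. This equals $\|F(p(z))\|$ if $F$ is continuous, and it vanishes exactly at the solutions. If $F$ is monotone, both $p(z)$ and $z-p(z)$ are nonexpansive in $z$.

\begin{lemma}\label{lmsweep}
For every centre $z$ and every bracket $(a,b)$:

\emph{(i)} a sweep gives $\Phi_z(\tilde a,\tilde b)\le\frac34\Phi_z(a,b)$;

\emph{(ii)} $\|x-p(z)\|\le2\Phi_z(a,b)$ whenever $a\le x\le b$.
\end{lemma}
\begin{proof}
Write $H=H_z$ and $\Phi=\Phi_z(a,b)$. For two points $x,x'$, let $e^i(x,x')=|y^i|/\lambda$ if $s^iy^i<0$, and let it be zero otherwise. Then $\|e(x,x')\|\le\|s\|/16$, and
\begin{equation}\label{key}
\begin{aligned}
H^i(x)&\le H^i(x')+s^i+e^i(x,x') &&\text{if }s^i<0,\\
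H^i(x)&\ge H^i(x')+s^i-e^i(x,x') &&\text{if }s^i>0.
\end{aligned}
\end{equation}

(i) We have $\|w\|\le\Phi$ and $\tilde b-\tilde a=\frac9{16}w$. In the first case of \eqref{sweep}, $\tilde a^i<c^i$ and $H^i(c)\le0$, so \eqref{key} gives $H^i(\tilde a)\le e^i(\tilde a,c)$. In the second case, $\tilde a^i-a^i<-H^i(a)_+$, so \eqref{key} gives $H^i(\tilde a)\le e^i(\tilde a,a)$. Since $|\tilde a-c|\le\frac{17}{32}w$ and $|\tilde a-\bar a|\le\frac{15}{32}w$, it follows that
\[
\|H(\tilde a)_+\|\le\tfrac1{16}\bigl(\|\tilde a-c\|+\|\tilde a-a\|\bigr)\le\tfrac1{16}\bigl(\|w\|+\|H(a)_+\|\bigr).
\]
The second line of \eqref{key} gives $\|H(\tilde b)_-\|\le\frac1{16}(\|w\|+\|H(b)_-\|)$ in the same way. The new size is therefore at most $(\frac9{16}+\frac2{16}+\frac1{16})\Phi$.

(ii) Let $p=p(z)$. The monotonicity of $\hat F+LI$ gives $\langle H(u),u-p\rangle\ge\frac{15}{16}\|u-p\|^2$ for all $u$. Let $u$ be the projection of $p$ on $\prod_i[a^i-t,b^i+t]$, where $t>0$. If $u^i>p^i$, then $u^i<a^i$ and $H^i(u)\le H^i(a)_++e^i(u,a)$. If $u^i<p^i$, then $u^i>b^i$ and $-H^i(u)\le H^i(b)_-+e^i(u,b)$. By the Cauchy--Schwarz inequality,
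\[
\tfrac{15}{16}\|u-p\|\le\|H(a)_+\|+\|H(b)_-\|+\tfrac1{16}\bigl(\|u-a\|+\|u-b\|\bigr).
\]
Let $t\downarrow0$ and add the diameter $\|b-a\|$ of the box. This gives $\|x-p\|\le\frac{17}{15}\Phi$.
\end{proof}

By \eqref{key} with $x'=x_0$, the first bracket has size at most $2\rho+2\|F(x_0)\|/\lambda$. Step 1 is therefore well defined, and the number of evaluations it uses is
\begin{equation}\label{start}
O\bigl(\log(2+\|F(x_0)\|/(\lambda\rho))\bigr).
\end{equation}

From now on, $\Phi_k$ is the size of the bracket at the start of iteration $k$, with centre $z_k$. We set
\[
p_k=p(z_k),\qquad r_k=z_k-p_k,\qquad \xi_k=x_k-p_k,\qquad \eta=(3/4)^{37},
\]
and note that $\eta^2<10^{-9}$. The bracket at the end of Step 2 has size at most $\eta\Phi_k$. We write $\E_k$ for expectation given the draws made before iteration $k$.

\begin{lemma}\label{lmbias}
$\E_k\xi_k=0$ and $\E_k\|\xi_k\|^2\le(23\eta\Phi_k)^2$.
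\end{lemma}
\begin{proof}
Given the past, the infinite sequence $c_0,c_1,\dots$ is deterministic. By Lemma~\ref{lmsweep}, $\|c_j-p_k\|\le2\eta(3/4)^j\Phi_k$. Hence
\[
\E_kx_k=c_0+\sum_{j\ge1}(c_j-c_{j-1})=p_k,
\]
the series being absolutely convergent. The same estimate gives $\|\xi_k\|\le2\eta\Phi_k(1+\frac73J)$. Since $\E J=3$ and $\E J^2=21$, we have $4\E(1+\frac73J)^2<23^2$.
\end{proof}

\begin{theorem}\label{thm1}
Let $\{z_k\}$ be generated by \emph{\texttt{mvb}}.

\emph{(i)} Suppose that $F-\mu I$ is monotone for some $\mu\ge0$ and that $x^*$ is a solution. Put $V_k=\|z_k-x^*\|^2+\Phi_k^2/16$. Then, from any initial bracket,
\begin{equation}\label{rate}
\E_kV_{k+1}\le\max\Bigl\{\frac12,\ \frac{\lambda}{\lambda+2\mu}\Bigr\}V_k,
\end{equation}
and the whole sequence $\{z_k\}$ converges almost surely to a solution.

\emph{(ii)} Suppose that $\hat F=\partial f$, where $f+\frac L2\|\cdot\|^2$ is convex and $f(x_0)-\inf f\le\Delta$. Then
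\[
\sum_{k\ge1}\E\res(z_k)^2\le4\lambda\Delta+\lambda^2\rho^2/8.
\]
\end{theorem}
\begin{proof}
By \eqref{shift}, $\Phi_{k+1}\le\eta\Phi_k+2\|\xi_k\|+2\|r_k\|$. Lemma~\ref{lmbias} then gives $\E_k\Phi_{k+1}^2\le2(47\eta\Phi_k)^2+8\|r_k\|^2$, and therefore
\begin{equation}\label{absorb}
\E_k\bigl[\|\xi_k\|^2+\tfrac1{16}\Phi_{k+1}^2\bigr]\le\tfrac12\|r_k\|^2+\tfrac1{32}\Phi_k^2.
\end{equation}

(i) Since $\lambda r_k\in\hat F(p_k)$, we have $\langle r_k,p_k-x^*\rangle\ge(\mu/\lambda)\|p_k-x^*\|^2$. Hence
\begin{equation}\label{Vlow}
V_k\ge(1+2\mu/\lambda)\|p_k-x^*\|^2+\|r_k\|^2+\tfrac1{16}\Phi_k^2.
\end{equation}
On the other hand, $\E_k\xi_k=0$ and \eqref{absorb} give
\[
\E_kV_{k+1}\le\|p_k-x^*\|^2+\tfrac12\|r_k\|^2+\tfrac1{32}\Phi_k^2.
\]
Comparing the two proves \eqref{rate}. It also shows that $V_k$ is a nonnegative supermartingale whose expected decrease is at least $\frac12\|r_k\|^2+\frac1{32}\Phi_k^2$. Thus, almost surely, $r_k\to0$, $\Phi_k\to0$ and $\|z_k-x^*\|$ converges. The last statement holds simultaneously on a countable dense set of solutions, and hence for all solutions. The bounded sequence $\{z_k\}$ has a cluster point, which is a solution because $\res$ is continuous. Taking it as $x^*$ proves convergence.

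(ii) Put $U_k=\frac2\lambda(f(p_k)-\inf f)+\|r_k\|^2$. The point $p(z)$ minimizes $f+\frac\lambda2\|\cdot-z\|^2$. Comparing $p_1$ with $x_0$, and $p_{k+1}$ with $p_k$, we get
\[
U_1\le2\Delta/\lambda,\qquad U_{k+1}\le U_k-\|r_k\|^2+\|\xi_k\|^2.
\]
By \eqref{absorb}, the expectation of $U_k+\Phi_k^2/16\ge0$ decreases by at least $\frac12\E\|r_k\|^2$ at step $k$. Summation gives the claim.
\end{proof}

\begin{corollary}\label{cor1}
Let $R>0$ bound the distance from $x_0$ to a solution $x^*$. The following expected numbers of evaluations suffice to compute a point $z$ with the stated accuracy.

\emph{(i)} If $F$ is $\mu$-strongly monotone, $\E\|z-x^*\|^2\le\eps^2$ after
\[
O\Bigl(\Bigl(1+\frac L\mu\Bigr)\log\Bigl(2+\frac R\eps\Bigr)+\log\Bigl(2+\frac{\|F(x_0)\|}{(L+\mu)R}\Bigr)\Bigr).
\]

\emph{(ii)} If $F$ is monotone and $\lambda=16L+\eps/R$, $\E\res(z)\le\eps$ after
\[
O\bigl(LR/\eps+\log(2+\|F(x_0)\|/\eps)\bigr).
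\]

\emph{(iii)} In the setting of Theorem~\ref{thm1}(ii), where no solution need exist, and with $\lambda=16L+\eps^2/\Delta$, $\E\res(z)\le\eps$ after
\[
O\bigl(L\Delta/\eps^2+\log(2+\|F(x_0)\|/\eps)\bigr).
\]
\end{corollary}
\begin{proof}
We count evaluations by \eqref{start} and Remark~\ref{rmkcost}. For (i), use \eqref{rate} with $\lambda=16L+\mu$ and $\rho=R$. For (iii), take $\rho=\eps/\lambda$ and choose $z$ uniformly among the first $\lceil8\lambda\Delta/\eps^2\rceil$ centres.

For (ii) we use the recursive regularization of \cite{allenzhu}. Perform Step 1 once, with $\rho=R$, and put $F_{-1}=F$ and $u_{-1}=x^*$. In stage $j=0,\dots,S$, let $y_j$ be the current centre. Continue \texttt{mvb} from the current bracket with the map
\[
F_j=F_{j-1}+\mu_j(\cdot-y_j),\qquad \mu_j=2^{j-S}\lambda.
\]
This map satisfies \eqref{defect} and is $\mu_j$-strongly monotone. Let $u_j$ be its solution, and let $y_{S+1}$ be the last centre.

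Put $d_j=\|y_j-u_{j-1}\|$. By the monotonicity of $\hat F_{j-1}$, both $u_j$ and the proximal point of $y_j$ for $F_{j-1}$ lie within $d_j$ of $y_j$. If the bracket has size $\Phi$, the change of map increases this size by at most
\[
\|a-y_j\|+\|b-y_j\|\le4\Phi+2d_j,
\]
by Lemma~\ref{lmsweep}(ii). So the change of map multiplies $V$ by at most $50$. By \eqref{rate}, $O(\lambda/\mu_j)$ iterations divide its expectation by $800$, and we then end the stage. It follows that $\E d_j^2\le2\cdot16^{-j}R^2$ for $0\le j\le S+1$.

Since $\|y_{j+1}-y_j\|\le d_{j+1}+d_j$, we obtain $\E\|y_j-u_S\|=O(4^{-j}R)$. The vector $v=\sum_{j\le S}\mu_j(y_j-u_S)$ belongs to $\hat F(u_S)$, so $\res(u_S+v/\lambda)=\|v\|$. As $\res$ is $\lambda$-Lipschitz,
\[
\E\res(y_{S+1})\le2\E\|v\|+\lambda\E d_{S+1}=O(2^{-S}\lambda R).
\]
The stages take $O(2^S)$ iterations in total, and $2^S=O(\lambda R/\eps)$ suffices.
\end{proof}

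\begin{remark}
If $F$ is $\mathcal L$-Lipschitz, then $\|F(a)\|\le\res(z)+2\mathcal L\Phi_z(a,b)$. So a logarithmic number of further sweeps at the output point turns a bound on $\res$ into a bound on $\|F\|$.
\end{remark}

\begin{remark}\label{rmkdet}
A deterministic version of Corollary~\ref{cor1}(i) loses a factor $\log(2+L/\mu)$. Put $\theta=\mu/\lambda\le1$, take $J=0$, and replace $37$ by the least number of sweeps for which $\eta^2\le10^{-3}\theta$. Then $\|\xi_k\|\le2\eta\Phi_k$ and $\Phi_{k+1}\le5\eta\Phi_k+2\|r_k\|$. Young's inequality gives
\[
V_{k+1}\le(1+\theta)\|p_k-x^*\|^2+\tfrac12\|r_k\|^2+\tfrac1{32}\Phi_k^2.
\]
With \eqref{Vlow}, this yields $V_{k+1}\le\frac{1+\theta}{1+2\theta}V_k$.
\end{remark}

We turn to \texttt{amvb}. Here \eqref{shift} is too weak, because a momentum step can be much longer than $r_k$. The next lemma bounds the transported bracket without reference to the length of the step. The idea is that an interval is long only if its coordinate has run into a steep part of $h_i$. In that case the coordinate is slowed down in the \emph{next} iteration, and $r_{k+1}$ pays for it. Put
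\[
G=\lambda^{-1}\nabla g,\qquad \gamma_1=0,\qquad \gamma_k=\|G(p_k)-G(p_{k-1})\|\quad(k\ge2).
\]

\begin{lemma}\label{lmmove}
Under Assumption~\ref{ass2}, every run of \emph{\texttt{amvb}} satisfies $\Phi_k\le22S_k$ for $k\ge2$, where
\[
S_k=\|r_{k-1}\|+\|r_k\|+\|r_{k+1}\|+\gamma_k+\gamma_{k+1}+\|\xi_{k-1}\|+\|\xi_k\|+\eta\Phi_{k-1}.
\]
Moreover, all $z_k$, $x_k$ and $\Phi_k$ have finite second moments.
\end{lemma}
\begin{proof}
The map $G$ is $\frac1{16}$-Lipschitz. Let $\lambda v\in\partial f(x)$ and $\lambda v'\in\partial f(x')$. The monotonicity of $\partial h_i$ gives
\begin{equation}\label{compare}
v^i\le v'^i+|G^i(x)-G^i(x')|\qquad\text{whenever }x^i<x'^i.
\end{equation}
Let $(a,b)$ be the bracket that is transported to $z=z_k$, and put $\Psi=\eta\Phi_{k-1}$. Then
\[
\|b-a\|\le\Psi,\qquad \|H_{z_{k-1}}(a)_+\|\le\Psi,\qquad \|a-p_{k-1}\|\le2\Psi.
\]
Since $\lambda^{-1}F(a)=H_{z_{k-1}}(a)+r_{k-1}+p_{k-1}-a$, we get $\lambda^{-1}\|F(a)_+\|\le3\Psi+\|r_{k-1}\|$.

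We first estimate $H_z(\tilde a)_+$, according to which term attains the minimum in \eqref{move}. If $\omega^i=\lambda^{-1}F^i(z)_+$, then \eqref{compare} for $\tilde a$ and $z$ gives
\[
H_z^i(\tilde a)\le|G^i(\tilde a)-G^i(z)|.
\]
Otherwise $\tilde a^i<\min\{z^i,a^i\}$, and \eqref{compare} for $\tilde a$ and $a$ gives
\[
H_z^i(\tilde a)\le\lambda^{-1}F^i(a)+|G^i(\tilde a)-G^i(a)|.
\]
In both cases $H_z(\tilde a)_+\le\lambda^{-1}F(a)_++|G(\tilde a)-G(z)|+|G(z)-G(a)|$. We bound the last term by passing through $p_k$ and $p_{k-1}$, and obtain
\begin{equation}\label{viol}
\|H_z(\tilde a)_+\|\le3\Psi+\|r_{k-1}\|+\gamma_k+\tfrac1{16}\bigl(\|\omega\|+\|r_k\|+3\Psi\bigr).
\end{equation}

We next estimate $\omega$. Step 4 gives $p_{k+1}-z=\beta_k(z-a)+\zeta$, where
\[
\zeta=(1+\beta_k)(\xi_k-r_k)+\beta_k(a-p_{k-1}-\xi_{k-1})-r_{k+1}.
\]
If $p_{k+1}^i\le z^i$, then $\omega^i\le(z^i-a^i)_+\le|\zeta^i|/\beta_k$. If $p_{k+1}^i>z^i$, then \eqref{compare} for $z$ and $p_{k+1}$ gives
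\[
\omega^i\le\lambda^{-1}F^i(z)_+\le|r_{k+1}^i|+|G^i(z)-G^i(p_{k+1})|.
\]
Since $\beta_k\ge\frac14$ for $k\ge2$, we conclude that
\[
\|\omega\|\le5\|\xi_k\|+(5+\tfrac1{16})\|r_k\|+5\|r_{k+1}\|+\|\xi_{k-1}\|+\gamma_{k+1}+2\Psi\le6S_k.
\]
Then \eqref{viol} gives $\|H_z(\tilde a)_+\|\le4S_k$. Reversing all signs gives the same bounds for $\omega'$ and $H_z(\tilde b)_-$. As $\tilde b-\tilde a=\omega+\omega'+2(b-a)$, we obtain $\Phi_k\le(6+6+2+4+4)S_k$.

The second moments are finite by induction on $k$, using Lemma~\ref{lmbias}, the nonexpansiveness of $p$, and \eqref{viol} with the crude bound $\|\omega\|\le\|z_k-p_{k-1}\|+2\Psi$, together with their counterparts for $\tilde b$.
\end{proof}

\begin{theorem}\label{thm2}
Let Assumption~\ref{ass2} hold. Run Steps 2--5 of \emph{\texttt{amvb}} from any centre $z_1$ and any bracket, and put $X=\|z_1-x^*\|^2+\Phi_1^2$. Then for every $N\ge1$,
\[
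\E\Bigl[f(p_N)-f(x^*)+\frac\lambda4\|r_N\|^2\Bigr]\le\frac{4\lambda X}{(N+1)^2},\qquad
\E\Phi_N^2\le\frac{2\cdot10^5X}{(N+1)^2}.
\]
\end{theorem}
\begin{proof}
Put $t_k=(k+1)/2$, $\delta_k=(f(p_k)-f(x^*))/\lambda$ and $R=\|z_1-x^*\|$. Define
\[
u_0=z_1,\qquad u_k=t_kx_k-(t_k-1)x_{k-1},\qquad \bar u_k=t_kp_k-(t_k-1)x_{k-1}.
\]
Since $t_1=1$ and $t_{k+1}\beta_k=t_k-1$, Step 4 gives $u_{k-1}=t_kz_k-(t_k-1)x_{k-1}$. Hence $\bar u_k=u_{k-1}-t_kr_k$ and $u_k=\bar u_k+t_k\xi_k$. In particular,
\begin{equation}\label{ident}
\tfrac12\|\bar u_k-x^*\|^2+\tfrac12t_k^2\|r_k\|^2+t_k\langle r_k,\bar u_k-x^*\rangle=\tfrac12\|u_{k-1}-x^*\|^2.
\end{equation}

By convexity, $\langle r_k,p_k-x^*\rangle\ge\delta_k$. Since $\nabla g$ is $\frac\lambda{16}$-Lipschitz and $g$ is convex,
\[
g(p')\ge g(p)+\langle\nabla g(p),p'-p\rangle+\tfrac8\lambda\|\nabla g(p')-\nabla g(p)\|^2.
\]
Adding the subgradient inequality for $h$ gives $\langle r_k,p_k-p_{k-1}\rangle\ge\delta_k-\delta_{k-1}+8\gamma_k^2$ for $k\ge2$. For such $k$,
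\[
\bar u_k-x^*=(p_k-x^*)+(t_k-1)(p_k-p_{k-1}-\xi_{k-1}).
\]
We also have $\frac13t_k^2\le t_k(t_k-1)\le t_{k-1}^2$ and $t_k-1\le t_{k-1}$. Applying Young's inequality to the term with $\xi_{k-1}$, we obtain
\[
t_k\langle r_k,\bar u_k-x^*\rangle\ge t_k^2\delta_k-t_{k-1}^2\delta_{k-1}+\tfrac14t_k^2\gamma_k^2-\tfrac14t_k^2\|r_k\|^2-t_{k-1}^2\|\xi_{k-1}\|^2.
\]
By Lemma~\ref{lmbias}, $\E\|u_{k-1}-x^*\|^2=\E\|\bar u_{k-1}-x^*\|^2+t_{k-1}^2\E\|\xi_{k-1}\|^2$. With $A_k=\E[t_k^2\delta_k+\frac12\|\bar u_k-x^*\|^2]$, the identity \eqref{ident} therefore gives
\[
A_k+\tfrac14t_k^2\,\E(\|r_k\|^2+\gamma_k^2)\le A_{k-1}+\tfrac32t_{k-1}^2\E\|\xi_{k-1}\|^2\qquad(k\ge2),
\]
and also $A_1+\frac12\|r_1\|^2\le\frac12R^2$.

Define the finite sums
\[
D=\sum_{k=1}^Nt_k^2\,\E(\|r_k\|^2+\gamma_k^2),\qquad P=\sum_{k=1}^{N-1}t_k^2\,\E\Phi_k^2.
\]
Summing over $k$ and using Lemma~\ref{lmbias}, we get
\begin{equation}\label{energy}
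t_N^2\E\delta_N+\tfrac14D\le\tfrac12R^2+800\eta^2P.
\end{equation}
By Lemma~\ref{lmmove}, $\Phi_k^2$ is at most $8\cdot22^2<4000$ times the sum of the squares of the eight terms of $S_k$. Multiply by $t_k^2$ and sum over $2\le k\le N-1$. Using $t_k^2\le\min\{\frac94t_{k-1}^2,t_{k+1}^2\}$ and Lemma~\ref{lmbias}, we find
\[
P\le\Phi_1^2+4000\,(5D+2000\eta^2P).
\]
By \eqref{energy}, $D\le2R^2+3200\eta^2P$. Since $\eta^2<10^{-9}$, it follows that
\[
P\le\Phi_1^2+4\cdot10^4R^2+0.072P,
\]
and so $P\le5\cdot10^4X$. This holds for every $N$, which proves the second claim. It also shows that the right side of \eqref{energy} is at most $X$, which proves the first.
\end{proof}

\begin{corollary}\label{cor2}
Let Assumption~\ref{ass2} hold, and let $\|x_0-x^*\|\le R$.

\emph{(i)} If $h$ is $M$-Lipschitz, a point $x$ with $\E f(x)-f(x^*)\le\eps$ can be computed with an expected number of evaluations
\[
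O\bigl(\sqrt{LR^2/\eps}+\log(2+MR/\eps)\bigr).
\]

\emph{(ii)} If $f$ is $\mu$-strongly convex, the bound of Corollary~\ref{cor1}(i) holds with $\sqrt{1+L/\mu}$ in place of $1+L/\mu$. No Lipschitz condition on $h$ is needed.
\end{corollary}
\begin{proof}
(i) Take
\[
\lambda=16L+\frac\eps{R^2},\qquad N=\Bigl\lceil4R\sqrt{\lambda/\eps}\Bigr\rceil,\qquad \rho=\min\Bigl\{\frac15\sqrt{\eps/\lambda},\ \frac\eps{8M}\Bigr\}.
\]
Run \texttt{amvb} until the centre is $z_N$. Then sweep until the size is at most $\rho$, and return the midpoint $x$. We have $\|x-p_N\|\le2\rho$ and $\|\nabla g(p_N)\|\le\lambda\|r_N\|+M$. Hence
\[
f(x)-f(p_N)\le2\rho(\lambda\|r_N\|+2M)+2L\rho^2\le\tfrac\lambda4\|r_N\|^2+5\lambda\rho^2+4M\rho.
\]
Theorem~\ref{thm2} with $X\le R^2+\rho^2$ gives
\[
\E f(x)-f(x^*)\le\frac{4\lambda R^2}{(N+1)^2}+6\lambda\rho^2+4M\rho\le\eps.
\]
By Jensen's inequality and the bound on $\E\Phi_N^2$, the expected number of final sweeps is $O(\log(2+R/\rho))$. Also $\|F(x_0)\|\le LR+2M\le\lambda R(1+2MR/\eps)$ and $R/\rho=O(N+MR/\eps)$. So the final sweeps and \eqref{start} together cost $O(\log(2+N+MR/\eps))$ evaluations.

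(ii) Take $\lambda=16L+\mu$ and $\rho=R$. Strong convexity gives
\[
\|z_N-x^*\|^2\le\tfrac4\mu\bigl(f(p_N)-f(x^*)\bigr)+2\|r_N\|^2.
\]
By Theorem~\ref{thm2},
\[
\E\bigl[\|z_N-x^*\|^2+\Phi_N^2\bigr]\le\frac{16\lambda/\mu+32+2\cdot10^5}{(N+1)^2}\,X\le\frac X2
\]
for a suitable $N=O(\sqrt{1+L/\mu})$. Reset $k$ to $1$ whenever it reaches $N$, keeping the centre and the bracket. Then $O(\log(2+R/\eps))$ such cycles suffice.
\end{proof}

\section{Optimality of the Bounds}
We now compare the method with all methods that see only values of $F$. These may be randomized, may use any amount of storage, and may evaluate $F$ anywhere. The \emph{complexity} of a class is the least $N$ such that, in every dimension, some method with at most $N$ evaluations succeeds with probability at least $\frac12$ on every member of the class. The hard instances below follow the classical chain constructions of \cite{nemirovsky} and their randomized form in \cite{diakonikolas}.

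\begin{theorem}\label{thm3}
\emph{(i)} Consider the $\mu$-strongly monotone maps that satisfy \eqref{defect}, $\|x_0-x^*\|\le R$ and $\|F(x_0)\|\le(L+\mu)R$. For $\eps\le R/4$, the complexity of finding $x$ with $\|x-x^*\|\le\eps$ is
\[
\Theta\bigl((1+L/\mu)\log(R/\eps)\bigr).
\]

\emph{(ii)} Consider the maps of Corollary~\ref{cor2}(i). For $\eps\le MR/4$, the complexity of finding $x$ with $f(x)-f(x^*)\le\eps$ is
\[
\Theta\bigl(\sqrt{LR^2/\eps}+\log(MR/\eps)\bigr).
\]
\end{theorem}
\begin{proof}
The upper bounds follow from Corollaries~\ref{cor1} and \ref{cor2} by Markov's inequality, applied to the error and to the cost. For the lower bounds we take $x_0=0$ and draw the instance at random. We may then assume that the method is deterministic.

\emph{The logarithms.} Let $n=1$, let $u$ be uniform on $[-R,R]$, and put $\operatorname{sign}0=1$. Take $F(x)=\mu x+\mu R\operatorname{sign}(x-u)$ in (i) and $F(x)=M\operatorname{sign}(x-u)$ in (ii). The solution is $u$, and each evaluation has two possible answers. So there are at most $2^N$ possible outputs. This forces $N\ge\log_2(R/(2\eps))$ in (i) and $N\ge\log_2(MR/(2\eps))$ in (ii). In particular $N\ge1$.

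\emph{Chains.} Split $x$ into blocks $x^{(1)},\dots,x^{(K)}\in\R^d$. Let $\sigma_1,\dots,\sigma_K$ be independent uniform unit vectors in $\R^d$, and let $\tau>0$. Call $x$ \emph{$t$-blind} if
\[
|\langle\sigma_j,x^{(j)}\rangle|\le\tau\|x^{(j)}\|\qquad\text{for all }j\ge t.
\]
In both constructions below, $F$ agrees at $t$-blind points with a map $F_t$ that depends only on $\sigma_1,\dots,\sigma_t$.

Suppose that the $t$th query is answered by $F_t$, and count the output as query $N+1$. Then the $t$th query is independent of $\sigma_t,\dots,\sigma_K$. By Chebyshev's inequality it fails to be $t$-blind with probability at most $K/(d\tau^2)$. So for large $d$, with probability greater than $\frac12$, this run is the true run and its output is $(N+1)$-blind.

\emph{The chain for} (i). We may assume $L\ge\mu$. Let $K=2N$, $q=L/(L+\mu)$ and $\tau=\mu/(2L+\mu)\le\frac13$. Put $F(x)=(L+\mu)x-LT(x)$, where
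\[
T^{(1)}(x)=\kappa\sigma_1,\qquad
T^{(j+1)}(x)=\frac{\bigl(\langle\sigma_j,x^{(j)}\rangle-\tau\|x^{(j)}\|\bigr)_+}{1+\tau}\,\sigma_{j+1}.
\]
At a $t$-blind point the blocks of $T$ beyond the $t$th vanish. As $T$ is nonexpansive, $F$ is $\mu$-strongly monotone, and it satisfies \eqref{defect} by Lemma~\ref{lmclass}(i). Since $(1-\tau)/(1+\tau)=q$, the blocks of $x^*$ are $\kappa q^{2j-1}\sigma_j$. Choose $\kappa>0$ so that $\|x^*\|=R$. Then $\|F(0)\|=L\kappa\le(L+\mu)R$. Every $(N+1)$-blind $x$ satisfies
\[
\|x-x^*\|^2\ge(1-\tau^2)\sum_{j=N+1}^{2N}\kappa^2q^{4j-2}\ge\tfrac89\cdot\tfrac12\,q^{4N}R^2.
\]
Because $q\ge e^{-\mu/L}$, success requires $N\ge\frac L{2\mu}\ln\frac{2R}{3\eps}$.

\emph{The chain for} (ii). Let $K=N+1$, $\nu=K^{-3/2}/8$, $\tau=\nu/32$ and $\Lambda=16/\nu$. Take $h=0$ and
\[
\varphi(x)=\max\Bigl\{2\|x\|-3,\ \max_{j\le K}\bigl(\langle\sigma_j,x^{(j)}\rangle-j\nu\bigr)\Bigr\},\qquad
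g(x)=\min_{u}\Bigl\{\varphi(u)+\frac\Lambda2\|u-x\|^2\Bigr\}.
\]
The function $\varphi$ is convex and $2$-Lipschitz. Therefore $g$ is convex with $\Lambda$-Lipschitz gradient, $g\ge\varphi-\nu/8$, and the minimizing $u$ lies within $\nu/8$ of $x$. So $\nabla g(x)$ is determined by $\varphi$ on the ball of radius $\nu/4$ about $x$.

Let $x$ be $t$-blind. On this ball the pieces with $j>t$ are dominated by the $t$th piece if $\|x\|\le4$, and by $2\|\cdot\|-3$ otherwise. Deleting them defines $F_t$. If $x$ is $K$-blind, then $g(x)\ge-2K\nu=-\frac14K^{-1/2}$. The point with blocks $-\sigma_j/\sqrt K$ shows that $\min g=\min\varphi\le-K^{-1/2}$, and all minimizers have norm at most $\frac32$.

Now rescale the argument and the value so that the radius $\frac32$ becomes $R$ and $\Lambda$ becomes $L$. The gap at a $K$-blind point is then at least $LR^2/(384K^2)$. Hence $2N\ge N+1\ge\sqrt{LR^2/(384\eps)}$.
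\end{proof}

\begin{remark}
The other three rows of Table~\ref{tab} are also of optimal order.

For the monotone row, apply Theorem~\ref{thm3}(i) with $\mu=8\eps/R\le L$. Since $\|z-x^*\|\le(1/\lambda+1/\mu)\res(z)$, the condition $\res(z)\le\eps$ forces $\|z-x^*\|\le R/4$, which takes $\Omega(LR/\eps)$ evaluations.

The remaining two classes contain the gradients of $L$-smooth functions. For these, every randomized method needs $\Omega(L\Delta/\eps^2)$ evaluations to reach $\|F\|\le\eps$ in the nonconvex case \cite{carmon}, and $\|F(z)\|\le\frac{17}{16}\res(z)$. In the strongly convex case with $L\ge2\mu$, our bound matches the classical $\Omega(\sqrt{L/\mu}\log(R/\eps))$ lower bound for deterministic methods \cite{nemirovsky}.
\end{remark}

\begin{remark}
Coordinatewise steps are essential. A linear system with a positive diagonal matrix has defect zero. A method whose iterates stay in $x_0$ plus the span of the residuals, such as a scalar spectral or conjugate gradient method, is a Krylov method on this system. In large dimension it therefore needs $\Omega(\sqrt{\mathcal L/\mu})$ evaluations in the worst case \cite{nemirovsky}. By Corollary~\ref{cor1}(i), $O(\log(\mathcal LR/(\mu\eps)))$ evaluations suffice for \texttt{mvb}.
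\end{remark}

\section{Conclusion}
For monotone systems and gradient systems, the number of residual evaluations is governed by the part of the secant equation that a nonnegative diagonal matrix cannot fit. The diagonal contributes only an additive logarithm, however stiff it is. For a smooth convex function plus a separable one, coordinatewise steps and momentum deliver their full benefits together, and the optimal rate of composite optimization needs no access to the composite structure.

The method requires an upper bound on $L$. Its constants have not been optimized, and we report no numerical experiments. We do not know whether the logarithmic factor in Remark~\ref{rmkdet} is necessary for deterministic methods, or whether the accelerated rate holds for every convex $f$ whose subgradients satisfy \eqref{defect}.

\end{document}
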